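\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\be}{\mathbf e}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Many Policies, Many Steps: Dimension-Free Multiple Policy Evaluation
from Linear Bandits to Linear MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dragazis, Chen and Pacchiano showed that $K$ policies in a linear contextual
bandit can be evaluated to accuracy $\varepsilon$ from
$\widetilde O((1\vee\rho^\star)\varepsilon^{-2})$ samples, where $\rho^\star$ is
the value of the best mixture design. They proposed linear Markov decision
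processes (MDPs) as the next case. We extend their theorem to every horizon $H$.
For fixed horizon and norm bounds,
\[
 O\big((1\vee\rho^\star)\,\varepsilon^{-p_H}\log^3(2K/\delta)\big)
 \text{ episodes suffice},\qquad
 p_H=\frac{3\cdot4^H}{4^H+2}=2,\ \frac83,\ \frac{32}{11},\ \dots
\]
The bound needs no coverage assumption and does not involve the dimension. It
only requires the dynamics to be linear along the target policies. In this
model, $p_H$ is the optimal exponent at every horizon for learners that run
target policies, and no learner at all achieves an exponent below $3$ uniformly
over horizons. In ordinary two-step linear MDPs, the optimal exponent over all
learners is $8/3$. For bandits, we also remove the dimension from the original
bound and replace $\rho^\star$ by a quantity that can be smaller by a factor of
order $d$.
\end{abstract}

\section{Introduction}

Treatment plans, tutoring systems and recommendation sessions consist of several
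decisions, each of which changes the situation in which the next is made. A
practitioner often has many candidate policies for such a task and few trials in
which to test them. One would like each trial to be informative about many
candidates.

This problem was studied in tabular MDPs by Dann et al.~\cite{dann} and Chen et
al.~\cite{caesar}. For contextual bandits with $d$-dimensional linear rewards,
Dragazis, Chen and Pacchiano~\cite{prisma} proved that
\begin{equation}\label{eq:old}
 O\!\left(\frac{(L^2S^2+\beta^2)(1\vee\rho^\star)}{\varepsilon^2}
 \log\frac{Kd\log(d+4)}{\delta}\right)
\end{equation}
samples suffice when every target policy has a full-rank second-moment matrix.
The constants $L,S,\beta$ are bounds on the features, the reward vector and the
noise. What makes \eqref{eq:old} useful in high dimension is that it has no term
polynomial in $K$ or $d$, not even a lower-order one. For linear MDPs, the
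design-based method of Wagenmaker and Jamieson~\cite{pedel} does pay such a term,
which is polynomial in $d$ and in an inverse eigenvalue. The extension of
\eqref{eq:old} to linear MDPs is left open in~\cite{prisma}.

\begin{quote}\itshape
When actions influence future states, does $\rho^\star$ still control the cost of
evaluation with no polynomial dependence on $K$ or $d$? If so, at what rate?
\end{quote}

It does, at a rate that depends on the horizon. Let $p_H=3\cdot4^H/(4^H+2)$.
\begin{itemize}
\item Theorem~\ref{thm:main} evaluates all $K$ policies using
\[
 O_{H,\kappa}\!\left(\frac{(L^2S^2+\beta^2)(1\vee\rho^\star)}{\varepsilon^2}
 \Big(\frac{LS}{\varepsilon}\Big)^{p_H-2}\log^3\frac{4KH}{\delta}\right)
\]
episodes, where $\kappa$ is a norm bound on the transitions.
\item Theorem~\ref{thm:lower} gives lower bounds with the same exponents. In
particular, no algorithm attains the rate \eqref{eq:old} in linear MDPs, even for
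$H=2$.
\item Theorem~\ref{thm:bandit} strengthens \eqref{eq:old} in its own setting. The
logarithm becomes $\log(6K/\delta)$, the full-rank assumption is dropped, and the
benchmark mixture may depend on the context.
\end{itemize}

The new difficulty is that the most informative policy may be informative only
because of a rare state that it alone reaches. We cannot afford to run every
policy, so this one must be recognized from off-policy data. If the previous step
is known to accuracy $b$, we show that about $n$ episodes give accuracy of order
$(b(1\vee\rho^\star)/n)^{1/4}$ at the current step. Iterating this relation
produces $p_H$.\footnote{Appendix~\ref{app:overview} explains the relation
informally. Appendix~\ref{app:related} compares with earlier work and credits the
techniques we borrow.}

\section{Problem Formulation}

\paragraph{Notation.}
We use $[n]=\{1,\dots,n\}$, the simplex $\triangle^{K-1}$, and standard basis
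vectors $\be_i$. The Euclidean, operator and Frobenius norms are $\|\cdot\|$,
$\|\cdot\|_\op$ and $\|\cdot\|_F$. For matrices, $\ip AB=\tr(A^\top B)$. The letter
$C$ stands for universal constants.

An episode starts from a state $X_1$ with unknown distribution. At step $h\in[H]$,
an action $A_h$ yields the reward $R_h=\ip{\phi_h}{\theta_h}+\eta_h$ and the next
state $X_{h+1}\sim P_h(\cdot\mid X_h,A_h)$. Here $\phi_h=\phi_h(X_h,A_h)\in\R^d$ is
given by a known feature map, while $\theta_h$ and $P_h$ are unknown. Given
$(X_h,A_h)$, the noise is independent of the past and has a fixed law with mean
zero.

We are given Markov policies $\pi_1,\dots,\pi_K$. A \emph{query} samples an action
from one of them at a visited state without executing it. Put
\[
 \bar\phi_{k,h}=\E_{\pi_k}\phi_h,\qquad
 \Sigma_{\mu,h}=\sum_j\mu_j\E_{\pi_j}[\phi_h\phi_h^\top],\qquad
 V_k=\sum_{h=1}^H\ip{\bar\phi_{k,h}}{\theta_h}.
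\]
The goal is to achieve $\max_k|\hat V_k-V_k|\le\varepsilon$ with probability at
least $1-\delta$. A learner is \emph{target-only} if, in every episode, it picks
an index $k$, possibly after seeing $X_1$, and follows $\pi_k$ to the end. For
$H=1$ this is the protocol of~\cite{prisma}. An \emph{unrestricted} learner may
execute any actions.

\begin{assum}[Bounded norms]\label{as:norm}
For known $L,S,\beta>0$, we have $\|\phi_h(x,a)\|\le L$, $\|\theta_h\|\le S$ and
$|\eta_h|\le\beta$.
\end{assum}

\begin{assum}[Linearity along the targets]\label{as:lin}
There is a known $\kappa\ge1$ with the following property. For all $k$, all $h<H$
and all measurable $f:\R^d\to[-1,1]$, some $u$ with $\|u\|\le\kappa/L$ satisfies
\[
 \E_{X'\sim P_h(\cdot\mid x,a),\,A'\sim\pi_k(\cdot\mid X')}
 f\big(\phi_{h+1}(X',A')\big)=\ip{\phi_h(x,a)}u\qquad\text{for all }(x,a).
\]
\end{assum}

Assumption~\ref{as:lin} is vacuous for $H=1$. It holds in a \emph{linear
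MDP}~\cite{jin}, where $P_h(\cdot\mid x,a)=\ip{\phi_h(x,a)}{\nu_h(\cdot)}$, provided
$\|\int g\,d\nu_h\|\le\kappa/L$ whenever $|g|\le1$. As in kernel
MDPs~\cite{yang}, we are interested in the regime where $LS$ and $\kappa$ stay
bounded while $d$ is very large.

The design complexity is
\[
 \rho^\star=\max_{h\in[H]}\ \min\Big\{\rho\ge0:\ \exists\mu\in\triangle^{K-1}\
 \forall k,\quad \bar\phi_{k,h}\bar\phi_{k,h}^\top\preceq\rho\,\Sigma_{\mu,h}\Big\},
 \qquad\bar\rho=1\vee\rho^\star .
\]
For $H=1$ and full-rank matrices, this is the quantity
$\min_\mu\max_k\bar\phi_k^\top\Sigma_\mu^{-1}\bar\phi_k$ in \eqref{eq:old}. The
Kiefer--Wolfowitz theorem~\cite{kw} states that finitely many vectors $v_i$
spanning a space of dimension $r$ admit a distribution $\mu$ with
$v_kv_k^\top\preceq r\sum_i\mu_iv_iv_i^\top$ for all $k$. Together with Jensen's
inequality, it gives $\rho^\star\le\min\{K,d\}$.

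Write $B=LS$. In the algorithms and their analysis we rescale so that
$\|\phi_h\|\le1$ and $\|\theta_h\|\le B$. This changes neither $\rho^\star$ nor
$\kappa$.

\section{Planning Phase}\label{sec:plan}

Let $\ell=\lceil4\log(4KH/\delta)\rceil\ge6$. Fix a scale $\zeta\in(0,1]$ and an
integer $n\ge\ell/\zeta$. Both are chosen in Section~\ref{sec:alg}. Define
tolerances by
\begin{equation}\label{eq:tol}
 b_1=\sqrt\zeta,\quad r_1=\zeta,\qquad
 \tau_h=100\big(b_h+(\zeta r_h)^{1/4}\big),\qquad
 b_{h+1}=r_{h+1}=5\kappa\tau_h .
\end{equation}
Note that $\sqrt\zeta\le b_h\le\tau_h/2$ for every $h$.

We proceed one step at a time, alternating between two objects. An
\emph{experiment} at step $h$ draws a random label, runs one episode of a target
policy determined by the label, and returns weights that are functions of the
label and $\phi_h$. It \emph{serves} policy $k$ if its weight $w_k$ satisfies
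\begin{equation}\label{eq:serve}
 |w_k|\le n\tau_h,\qquad \E w_k^2\le4n\tau_h^2,\qquad
 \|\E[w_k\phi_h]-\bar\phi_{k,h}\|\le5\tau_h .
\end{equation}
A \emph{probe} for step $h$ runs at most $\ell$ episodes and returns, for every
$k\in[K]$, a weight $w_k$ and a vector $\psi_k$ in the unit ball, such that
\begin{equation}\label{eq:probe}
 |w_k|\le nb_h,\qquad \E w_k^2\le nb_h^2,\qquad
 \big|\E[w_kf(\psi_k)]-\E_{\pi_k}f(\phi_h)\big|\le b_h
\end{equation}
for all measurable $f$ with $|f|\le1$ on the unit ball. A probe plays the role
that a shared context plays in a bandit. Every call to an experiment or a probe
uses fresh randomness.

\begin{lemma}\label{lem:probe}
\begin{enumerate}
\item[(i)] Draw $X_1$, query each $\pi_k$ there, and return the resulting feature
with weight $1$. This is a probe for step $1$.
\item[(ii)] Suppose each $k$ is assigned to one of at most $\ell$ experiments at
step $h<H$, and is served by it. Run each experiment once. For each $k$, query
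$\pi_k$ at the state $X_{h+1}$ of its experiment, and return the resulting feature
with weight $w_k$. This is a probe for step $h+1$.
\item[(iii)] Average $w_k\psi_k$ over $16n\ell$ calls to a probe for step $h$, and
project onto the unit ball. For each $k$, the result $z_k$ satisfies
$\|z_k-\bar\phi_{k,h}\|\le2b_h$ except with probability $2e^{-\ell}$.
\end{enumerate}
\end{lemma}

The results of this section are proved in Appendix~\ref{app:plan}.

For the rest of this section and in the next, fix $h$. We assume that we hold a
probe for step $h$ and vectors $z_k$ in the unit ball with
$\|z_k-\bar\phi_{k,h}\|\le2b_h$. Given a set $U\subseteq[K]$ of size $m\ge1$, we
build one experiment that serves a constant fraction of $U$.

Let $Z\in\R^{d\times U}$ have columns $z_k/\sqrt m$, so that $\|Z\|_F\le1$. Let
$\gamma=1$ if $h=1$ and $\gamma=1/(nb_h)$ otherwise. Start with
$W_1=0\in\R^{d\times U}$ and with $\mu_1$ uniform on all of $[K]$. For
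$t=1,\dots,n$, do the following.
\begin{enumerate}
\item Run a policy drawn from $\mu_t$, let $\varphi_t$ be its feature at step $h$,
and set
\begin{equation}\label{eq:update}
 W_{t+1}=W_t+\tfrac13\big[Z(I-Z^\top W_t)-\varphi_t\varphi_t^\top W_t\big].
\end{equation}
\item Call the probe. With $f_t(\psi)=\|W_t^\top\psi\|^2/n$, set
\[
 \hat g_{t,j}=w_jf_t(\psi_j),\qquad
 \mu_{t+1,j}\propto\mu_{t,j}\exp(\gamma\hat g_{t,j}),\qquad j\in[K].
\]
\end{enumerate}
Let $T=\frac1n\sum_{t=1}^nZ^\top W_t$. The planned experiment tosses a fair coin
and defines weights $\tilde w_k$, $k\in U$, as follows.
\begin{itemize}
\item On heads, draw $t$ uniformly from $[n]$, run a policy drawn from $\mu_t$, and
set $\tilde w_k=2\sqrt m\,\ip{W_t\be_k}{\phi_h}$.
\item On tails, draw $i$ uniformly from $U$, run $\pi_i$, and set
$\tilde w_k=2mT_{ik}$.
\end{itemize}

The damping term $-ZZ^\top W_t$ in \eqref{eq:update} keeps $f_t$ bounded, however
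large $U$ is. To state this, put
\[
 \omega=\max_{t\le n+1}\|W_t\|_F,\qquad
 \mathcal E=\sum_{t=1}^n\big(\|Z^\top W_t\|_F^2+\|W_t^\top\varphi_t\|^2\big).
\]

\begin{lemma}\label{lem:energy}
On every realization, $\|W_t\|_\op^2\le n$ for all $t\le n+1$, so $0\le f_t\le1$ on
the unit ball. Moreover,
\[
 \|I-T\|_\op^2\le2,\qquad
 \max\{3\omega^2,\mathcal E\}\le n+2\sum_{t=1}^n|\ip Z{W_t}| .
\]
\end{lemma}

Since $f_t$ is bounded, the probe estimates its mean under every target policy.
The mixtures $\mu_t$ can therefore compete with a mixture $\mu^\star$ that
attains the minimum in the definition of $\rho^\star$ at step $h$.

\begin{lemma}\label{lem:regret}
Let $G^\star=\frac1n\sum_{t=1}^n\tr(W_t^\top\Sigma_{\mu^\star,h}W_t)$. Then
$\E G^\star\le\frac2n\E\mathcal E+n\ell r_h$.
\end{lemma}

Write $\E'$ for expectation over one run of the planned experiment, with the
planning data held fixed. We measure its quality for policy $k$ by
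\[
 D_k=\|\E'[\tilde w_k\phi_h]-\bar\phi_{k,h}\|^2+\tfrac1n\E'\tilde w_k^2 .
\]

\begin{proposition}\label{prop:plan}
If $n\ge\bar\rho\ell/\zeta$, then $\E\big[\frac1m\sum_{k\in U}D_k\big]\le\tau_h^2/8$.
\end{proposition}

\section{Sampling Phase}\label{sec:sample}

Proposition~\ref{prop:plan} holds only on average, and only when $n$ exceeds an
unknown threshold. We therefore test the planned experiment on fresh episodes.
The same episodes estimate the rewards.

Let $w_k$ be $\tilde w_k$ clipped to $[-n\tau_h,n\tau_h]$. Run the experiment
$M=\lceil16n\ell(1+\beta/B)^2\rceil$ times, and write $\hat\E$ for the empirical
average. Policy $k\in U$ \emph{passes} if
\begin{equation}\label{eq:test}
 \hat\E w_k^2\le2n\tau_h^2\qquad\text{and}\qquad
 \|\hat\E[w_k\phi_h]-z_k\|\le3\tau_h .
\end{equation}
In that case we record $\hat v_{k,h}=\hat\E[w_kR_h]$. The pass is \emph{correct} if
the experiment serves $k$ and
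$|\hat v_{k,h}-\ip{\bar\phi_{k,h}}{\theta_h}|\le6B\tau_h$.

\begin{lemma}\label{lem:test}
Condition on the planning data and fix $k\in U$. The probability of an incorrect
pass is at most $4e^{-\ell}$. If $D_k\le\tau_h^2/2$, then $k$ passes with
probability at least $3/4$.
\end{lemma}

The proof is in Appendix~\ref{app:sample}.

\section{Algorithm and Guarantees}\label{sec:alg}

The test is sound for every $n\ge\ell/\zeta$. We can thus double $n$ until every
policy passes at every step. The tolerance $\tau_H$ is a continuous increasing
function of $\zeta\in(0,1]$ whose range contains $(0,200]$. We choose $\zeta$ so
that $\tau_H=\varepsilon/(7B)$.

\paragraph{Algorithm 1.}
For stages $j=0,\dots,\lceil\log_2\min\{K,d\}\rceil$, put
$n=2^j\lceil\ell/\zeta\rceil$. Within a stage, do the following for $h=1,\dots,H$.
\begin{enumerate}
\item Form the probe for step $h$ and the vectors $z_k$ as in
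Lemma~\ref{lem:probe}. Set $U=[K]$.
\item Repeat at most $\ell$ times, while $U\ne\emptyset$: plan an experiment for
$U$, test it, assign it to the policies that pass, and remove these from $U$.
\item If $U\ne\emptyset$, abandon the stage.
\end{enumerate}
The first stage that completes step $H$ returns $\hat V_k=\sum_h\hat v_{k,h}$. If no
stage does, return zeros.

\begin{theorem}[All horizons]\label{thm:main}
Let Assumptions~\ref{as:norm} and~\ref{as:lin} hold, with $0<\varepsilon<LS$ and
$\delta\in(0,1)$. Algorithm~1 is target-only. With probability at least
$1-\delta$, it achieves $\max_k|\hat V_k-V_k|\le\varepsilon$ using at most
\[
 A\cdot\frac{(L^2S^2+\beta^2)(1\vee\rho^\star)}{\varepsilon^2}
 \Big(\frac{LS}{\varepsilon}\Big)^{p_H-2}\log^3\frac{4KH}{\delta}
\]
episodes, where $A=CH(1000\kappa)^{3(H-1)}$. If $\varepsilon/(LS)$ is below a
threshold depending only on $H$ and $\kappa$, one may take $A=CH\kappa$.
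\end{theorem}

The proof is in Appendix~\ref{app:main}. The algorithm makes at most $K$ queries
per episode in addition to the actions it executes. We next show that the factor
$(LS/\varepsilon)^{p_H-2}$ is necessary.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $H\ge2$, $\rho\ge1$ and $0<\varepsilon\le1/8$. Consider any row of this table.
\begin{center}
\begin{tabular}{llll}
 & Learner & Model & Exponent $p$\\\hline
(a) & target-only & Assumption~\ref{as:lin} & $p_H$\\
(b) & unrestricted & Assumption~\ref{as:lin} & $p_{\lfloor H/2\rfloor+1}$\\
(c) & unrestricted & linear MDP & $8/3$
\end{tabular}
\end{center}
There is a finite family of horizon-$H$ instances of the stated model, with common
features and target policies, such that
\[
 LS=1,\qquad\beta=2,\qquad\kappa=6,\qquad\rho^\star\le600\rho,\qquad
 K,d\le H\rho^2\varepsilon^{-6},
\]
and the following holds. Suppose that on each instance, with probability at least
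$3/4$, a learner of the stated type stops within $N$ episodes and achieves
$\max_k|\hat V_k-V_k|\le\varepsilon$. Then
\[
 N\ge\frac{\rho}{2000H}\,(8\varepsilon)^{-p}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. On these families, $\log K$ and $\log d$
are $O(\log(H\rho/\varepsilon))$. Hence, for each fixed $H\ge2$, row (a) matches
Theorem~\ref{thm:main} in both $\rho$ and $\varepsilon$ up to logarithms. Row (c)
does the same at $H=2$ for all learners. Row (b) shows that $3$ is the smallest
exponent valid for all horizons.

For $H=1$, a simpler procedure needs only one logarithm and competes with a better
design. Drop the index $h$. Let $\rho^\circ$ be the infimum of all $\rho$ for which
some measurable rule $x\mapsto\mu(x)\in\triangle^{K-1}$ satisfies
\[
 \bar\phi_k\bar\phi_k^\top\preceq
 \rho\,\E_X\sum_j\mu_j(X)\,\E_{A\sim\pi_j(\cdot\mid X)}
 [\phi(X,A)\phi(X,A)^\top]\qquad\text{for all }k.
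\]
Constant rules show that $\rho^\circ\le\rho^\star$.

\begin{theorem}[Bandits]\label{thm:bandit}
Let $H=1$, let Assumption~\ref{as:norm} hold, and let $0<\varepsilon<LS$. There is a
target-only algorithm that, with probability at least $1-\delta$, achieves
$\max_k|\hat V_k-V_k|\le\varepsilon$ using at most
\[
 \Big\lceil\frac{288(LS+\beta)^2\rho^\circ}{\varepsilon^2}\log\frac{6K}\delta\Big\rceil
 \text{ rewards}\quad\text{and}\quad
 \Big\lceil\frac{576L^2S^2}{\varepsilon^2}\log\frac{6K}\delta\Big\rceil
 \text{ further contexts.}
\]
It does not need to know $\rho^\circ$. With $d$ in place of $\rho^\circ$, the two
counts hold surely.
\end{theorem}

The proof is in Appendix~\ref{app:bandit}, together with an example in which
$\rho^\circ\le1$ and $\rho^\star\ge d/8$.

\section{Discussion}

The design complexity $\rho^\star$ gives dimension-free guarantees at every
horizon. Once actions affect states, however, finding a good design raises the
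worst-case exponent from $2$ to a value between $8/3$ and $3$.

Two questions remain open. First, outside the small-$\varepsilon$ regime our
prefactor is exponential in $H$, and we do not know whether this is necessary.
When $d$ is small or $\kappa$ is large, bounds polynomial in $d$, such as that
of~\cite{pedel}, can be better. Second, for $H\ge3$ the exponent is exact only in
the setting of row (a). For ordinary linear MDPs with $H\ge3$, we have shown only
that it lies in $[8/3,p_H]$.

\section*{AI disclosure}
This manuscript, including its proofs, was produced by an AI system.

\appendix

\section{Overview of the Method}\label{app:overview}

This section is informal, and the proofs do not rely on it.

Suppose that at some step, $D$ target policies have orthogonal mean features of
length $\tau$. Running them directly costs $D/\tau^2$ episodes, which fits a budget
of $n$ if $D\le n\tau^2$. For larger $D$ we need a helper: a policy that, with some
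probability $q$, produces a unit feature along a random one of these directions.
Such a helper gives design complexity $\rho\approx D\tau^2/q$.

Thus, whenever a helper is needed, it satisfies $q\gtrsim n\tau^4/\rho$. It can be
recognized off-policy if $q$ exceeds the accuracy $b$ inherited from the previous
step. Balancing the two gives $\tau^4\approx b\rho/n$. If the accuracy at step $h$ is
$(\rho/n)^{\alpha_h}$, we arrive at the sequence
\begin{equation}\label{eq:alpha}
 \alpha_1=\frac12,\qquad\alpha_{h+1}=\frac{1+\alpha_h}4,\qquad\text{that is,}\qquad
 \alpha_h=\frac{1+2\cdot4^{-h}}3=\frac1{p_h}.
\end{equation}
The update \eqref{eq:update} makes this case distinction automatically. Tails covers
the dominant directions by running the policies of $U$ themselves, and heads covers
the rest through helpers. The lower bound stacks the balanced example, so that each
helper is hidden by the uncertainty of the step before it.

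\section{Related Work}\label{app:related}

The closest work is that of Dragazis, Chen and Pacchiano~\cite{prisma}. From it we
take the benchmark $\rho^\star$, the use of signed weights that match feature
means, the separation of planning from sampling, and the doubling over an unknown
complexity. Their planner estimates all $K$ second-moment matrices from common
contexts, which is possible only at the first step. Ours estimates one scalar per
policy and iteration.

In tabular MDPs, Dann et al.~\cite{dann} couple the trajectories of different
policies, and Russo and Pacchiano~\cite{russo} give asymptotic guarantees in the
discounted case. Chen et al.~\cite{caesar} obtain a leading $\varepsilon^{-2}$ term
governed by the tabular form of $\rho^\star$. They fit weights step by step with
stochastic gradients, as we do. Their lower-order term is linear in $K$ or
polynomial in the numbers of states and actions.

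For linear MDPs, the policy-identification algorithm of Wagenmaker and
Jamieson~\cite{pedel} also propagates estimated feature means forward and learns a
design by regret minimization. Its leading term is of order $\varepsilon^{-2}$ and
optimizes over all exploration policies. It has an additive term polynomial in $d$,
$H$ and the inverse of the best attainable minimum eigenvalue.
Theorem~\ref{thm:lower}(c) shows that, for evaluation, a leading term
$\rho^\star\varepsilon^{-2}$ cannot stand alone. Amortila et al.~\cite{amortila} and
Li and Jiang~\cite{qmmr} study evaluation from a given dataset, the latter by
recursive moment matching. There the design does not have to be found.

Several tools are borrowed. The update of $\mu_t$ is exponential weights~\cite{fs},
and exploration is treated as a game between online learners in~\cite{covgame}.
Update \eqref{eq:update} is constant-step least-squares gradient descent with
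averaging~\cite{bach}, analysed through an energy inequality of the kind used
in~\cite{clw}. Context-dependent designs, such as the one defining $\rho^\circ$,
appear in~\cite{zanette,li}. To our knowledge, the use of damping to keep the
exploration reward bounded, the exponents $p_H$ and the lower bounds are new.

\section{Planning Phase}\label{app:plan}

We use Bernstein's inequality in Hilbert space, a consequence of
\cite[Theorem~3.4]{pinelis}. If $Y_i$ are independent and centered, with
$\|Y_i\|\le a$ and $\sum_i\E\|Y_i\|^2\le v$, then
$\Pr(\|\sum_iY_i\|\ge y)\le2\exp(-y^2/(2v+2ay/3))$.

\begin{lemma}\label{lem:conc}
Let $n,s,\ell>0$ and $c\ge1$. Suppose $\|Y\|\le ns$ and $\E\|Y\|^2\le4ns^2$. The
average of $M\ge16n\ell c^2$ independent copies of $Y$ is within $s/c$ of $\E Y$,
except with probability $2e^{-\ell}$.
\end{lemma}

\begin{proof}
Apply the inequality with $a=2ns$ and $v=4Mns^2$. Except with probability
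$2e^{-\ell}$, the deviation is at most
$\sqrt{8ns^2\ell/M}+4ns\ell/(3M)\le(1/\sqrt2+1/12)s/c$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:probe}}

(i) There is no bias. Since $n\ge1/\zeta$ and $\zeta\le1$, we have
$nb_1\ge nb_1^2\ge1$.

(ii) The first two conditions of \eqref{eq:probe} follow from \eqref{eq:serve} and
$b_{h+1}\ge5\tau_h$. Given $f$ and $k$, take $u$ from Assumption~\ref{as:lin}. The
weight $w_k$ is determined before the transition from step $h$, so
\[
 \big|\E[w_kf(\psi_k)]-\E_{\pi_k}f(\phi_{h+1})\big|
 =\big|\ip{\E[w_k\phi_h]-\bar\phi_{k,h}}u\big|\le5\kappa\tau_h=b_{h+1}.
\]

(iii) Linear functions in \eqref{eq:probe} give
$\|\E[w_k\psi_k]-\bar\phi_{k,h}\|\le b_h$. Lemma~\ref{lem:conc} with $s=b_h$ and $c=1$
bounds the sampling error by $b_h$. Projection cannot increase the distance to
$\bar\phi_{k,h}$. \qed

\subsection{Proof of Lemma~\ref{lem:energy}}

Fix $c\in\R^U$. Write $y_t=W_tc$, $a_t=Z^\top y_t$ and $s_t=\ip{\varphi_t}{y_t}$.
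Then $y_{t+1}=y_t+\frac13\Delta_t$, where $\Delta_t=Zc-Za_t-s_t\varphi_t$. Because
$\|Z\|_\op\le1$ and $\|\varphi_t\|\le1$,
\[
 \ip{\Delta_t}{y_t}=\ip c{a_t}-\|a_t\|^2-s_t^2,\qquad
 \|\Delta_t\|^2\le3\big(\|Zc\|^2+\|a_t\|^2+s_t^2\big).
\]
Expanding $\|y_{t+1}\|^2$ therefore gives
\begin{equation}\label{eq:energy}
 3\big(\|y_{t+1}\|^2-\|y_t\|^2\big)\le2\ip c{a_t}-\|a_t\|^2-s_t^2+\|Zc\|^2 .
\end{equation}
If $\|c\|=1$, the right side is at most $2-\|c-a_t\|^2$. Summing over time yields
$\|y_t\|^2\le2n/3$ for all $t\le n+1$, and $\sum_{t\le n}\|c-a_t\|^2\le2n$. The first
bound controls $\|W_t\|_\op$. The second gives $\|(I-T)c\|^2\le2$ by Jensen's
inequality.

Next, sum \eqref{eq:energy} over $c=\be_k$, $k\in U$, and use $\|Z\|_F\le1$:
\[
 3\big(\|W_{t+1}\|_F^2-\|W_t\|_F^2\big)+\|Z^\top W_t\|_F^2+\|W_t^\top\varphi_t\|^2
 \le2\ip Z{W_t}+1 .
\]
Summing over initial segments of $[n]$ proves the last claim. \qed

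\subsection{Proof of Lemma~\ref{lem:regret}}

By Lemma~\ref{lem:energy}, $|\gamma\hat g_{t,j}|\le1$. For $h=1$ this uses the
probe of Lemma~\ref{lem:probe}(i), whose weights equal $1$. The sum
$\sum_t\log\sum_j\mu_{t,j}e^{\gamma\hat g_{t,j}}$ telescopes and is at least
$\gamma\max_j\sum_t\hat g_{t,j}-\log K$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get
\begin{equation}\label{eq:hedge}
 \sum_t\ip{\mu^\star-\mu_t}{\hat g_t}
 \le\frac{\log K}\gamma+\gamma\sum_t\sum_j\mu_{t,j}\hat g_{t,j}^2 .
\end{equation}
Let $g_{t,j}=\E_{\pi_j}f_t(\phi_h)$, computed with $f_t$ held fixed, and let
$G=\sum_t\ip{\mu_t}{g_t}$. Then $G^\star=\sum_t\ip{\mu^\star}{g_t}$. Both $f_t$ and
$\mu_t$ are determined before iteration $t$, so
$\E G=\E\sum_tf_t(\varphi_t)\le\E\mathcal E/n$.

If $h=1$, then $\hat g_{t,j}\in[0,1]$ has conditional mean $g_{t,j}$. Hence
\eqref{eq:hedge} gives $\E G^\star\le2\E G+\log K$, and
$\log K\le\ell\le n\ell r_1$.

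If $h\ge2$, then by \eqref{eq:probe} the estimate $\hat g_{t,j}$ has conditional bias
at most $b_h$ and conditional second moment at most $nb_h^2$. Hence
\[
 \E G^\star-\E G\le2nb_h+nb_h\log K+nb_h\le n\ell b_h=n\ell r_h . \qed
\]

\subsection{Proof of Proposition~\ref{prop:plan}}

Drop the index $h$. Let $\bar Z$ have columns $\bar\phi_k/\sqrt m$, $k\in U$, so that
$\|Z-\bar Z\|_F\le2b$.

\emph{Size of the iterates.} By Cauchy--Schwarz and the choice of $\mu^\star$,
\[
 \ip{\bar Z}{W_t}^2\le\sum_{k\in U}\ip{\bar\phi_k}{W_t\be_k}^2
 \le\bar\rho\,\tr(W_t^\top\Sigma_{\mu^\star}W_t).
\]
A second use of Cauchy--Schwarz gives
$\sum_t|\ip Z{W_t}|\le n\sqrt{\bar\rho G^\star}+2nb\omega$. By
Lemma~\ref{lem:energy},
\[
 \max\{3\omega^2,\mathcal E\}\le Q:=n+2n\sqrt{\bar\rho G^\star}+4nb\omega .
\]
We have $4nb\omega\le\frac32\omega^2+\frac83n^2b^2\le\frac12Q+\frac83n^2b^2$, and so
$Q\le2n+4n\sqrt{\bar\rho G^\star}+\frac{16}3n^2b^2$.

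Set $q=\E Q/n^2$, which is finite by Lemma~\ref{lem:energy}. Then
$\E\mathcal E\le n^2q$ and $3\E\omega^2\le n^2q$. Jensen's inequality,
Lemma~\ref{lem:regret} and $\bar\rho\ell/n\le\zeta$ yield
\[
 q\le2\zeta+4\sqrt{2\zeta q+\zeta r}+\tfrac{16}3b^2
 \le\tfrac12q+18\zeta+4\sqrt{\zeta r}+\tfrac{16}3b^2 .
\]
Since $\zeta\le b^2$, we conclude that
\begin{equation}\label{eq:q}
 q\le47b^2+8\sqrt{\zeta r}.
\end{equation}

\emph{Bias of the weights.} Averaging over the two sides of the coin gives
\[
 \bar\phi_k-\E'[\tilde w_k\phi]=\sqrt m\,\mathcal R\be_k,\qquad
 \mathcal R:=\bar Z(I-T)-\frac1n\sum_t\Sigma_{\mu_t}W_t .
\]
The squared bias, averaged over $k\in U$, is thus $\|\mathcal R\|_F^2$. Summing
\eqref{eq:update} shows that
$Z(I-T)=\frac3nW_{n+1}+\frac1n\sum_t\varphi_t\varphi_t^\top W_t$. Therefore
\[
 \mathcal R=(\bar Z-Z)(I-T)+\frac3nW_{n+1}
 +\frac1n\sum_t\big(\varphi_t\varphi_t^\top-\Sigma_{\mu_t}\big)W_t .
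\]
The first term has squared Frobenius norm at most $8b^2$, by
Lemma~\ref{lem:energy}. The second has expected squared norm at most
$9\E\omega^2/n^2\le3q$. The third is a sum of martingale differences, so its expected
squared norm is at most $n^{-2}\E\sum_t\|W_t^\top\varphi_t\|^2\le q$. Hence
$\E\|\mathcal R\|_F^2\le24b^2+12q$.

\emph{Second moment of the weights.} Directly from the definition,
\[
 \frac1m\sum_{k\in U}\E'\tilde w_k^2
 =\frac2n\sum_t\tr(W_t^\top\Sigma_{\mu_t}W_t)+2\|T\|_F^2 .
\]
Since $\|T\|_F^2\le\frac1n\sum_t\|Z^\top W_t\|_F^2$, the expectation of this quantity
is at most $2\E\mathcal E/n\le2nq$.

Combining the two estimates with \eqref{eq:q} and \eqref{eq:tol},
\[
 \E\frac1m\sum_{k\in U}D_k\le24b^2+14q\le700\big(b^2+\sqrt{\zeta r}\big)
 \le\tau^2/8 . \qed
\]

\section{Sampling Phase}\label{app:sample}

\subsection{Proof of Lemma~\ref{lem:test}}

Drop the index $h$. The variable $w_k^2/(n\tau)^2$ lies in $[0,1]$, and
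$M/n\ge16\ell$. The multiplicative Chernoff bounds give two facts about the first
test in \eqref{eq:test}. If $\E'w_k^2>4n\tau^2$, it succeeds with probability at most
$e^{-M/(2n)}\le e^{-\ell}$. If $\E'w_k^2\le n\tau^2$, it fails with probability at
most $e^{-M/(3n)}\le e^{-\ell}$.

For the first claim we may therefore assume $\E'w_k^2\le4n\tau^2$. Apply
Lemma~\ref{lem:conc} to $w_k\phi$ with $(s,c)=(\tau,1)$, and to $w_kR$ with
$(s,c)=((B+\beta)\tau,\,1+\beta/B)$. Each of the bounds
\[
 \|\hat\E[w_k\phi]-\E'[w_k\phi]\|\le\tau,\qquad
 |\hat\E[w_kR]-\E'[w_kR]|\le B\tau
\]
fails with probability at most $2e^{-\ell}$. Suppose both hold and $k$ passes. Then
$\|\E'[w_k\phi]-\bar\phi_k\|\le\tau+3\tau+2b\le5\tau$, so the experiment serves $k$.
Also $\E'[w_kR]=\ip{\E'[w_k\phi]}\theta$, so the reward estimate has error at most
$6B\tau$.

For the second claim, let $D_k\le\tau^2/2$. Then $\E'w_k^2\le n\tau^2$. The inequality
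$(y-c)_+\le y^2/(4c)$ gives
$\E'|w_k-\tilde w_k|\le\E'\tilde w_k^2/(4n\tau)\le\tau/8$. Hence
$\|\E'[w_k\phi]-\bar\phi_k\|\le\tau/\sqrt2+\tau/8\le\tau$. Except with probability
$2e^{-\ell}$, it follows that $\|\hat\E[w_k\phi]-z_k\|\le2\tau+2b\le3\tau$. So $k$
fails to pass with probability at most $3e^{-\ell}\le1/4$. \qed

\section{Algorithm and Guarantees}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Accuracy.} A \emph{fault} is an incorrect pass, or a vector $z_k$ with
$\|z_k-\bar\phi_{k,h}\|>2b_h$. Until the first fault, every probe satisfies
\eqref{eq:probe}, by Lemma~\ref{lem:probe}. There are at most $K$ stages. By
Lemmas~\ref{lem:probe} and~\ref{lem:test}, the probability of any fault is at most
\[
 K^2H(2+4\ell)e^{-\ell}\le2K^2He^{-\ell/2}\le\delta/2 .
\]
Since $\tau_{h+1}\ge500\tau_h$, a stage completed without a fault has error at most
$6B\sum_h\tau_h\le7B\tau_H=\varepsilon$.

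\emph{Termination.} The stage $j^\star=\lceil\log_2\bar\rho\rceil$ is in range,
because $\bar\rho\le\min\{K,d\}$. In it, $n\ge\bar\rho\ell/\zeta$. Condition on
reaching line~2 at step $h$ of this stage without a fault. By
Proposition~\ref{prop:plan} and Markov's inequality, in each repetition the expected
fraction of $k\in U$ with $D_k>\tau_h^2/2$ is at most $1/4$. By Lemma~\ref{lem:test},
each repetition therefore at least halves $|U|$ in conditional expectation. After
$\ell$ repetitions, $\Pr(U\ne\emptyset)\le K2^{-\ell}$. Since
$HK2^{-\ell}\le\delta/2$, with probability at least $1-\delta$ there is no fault and
some stage $j\le j^\star$ is completed.

\emph{Cost.} One step of one stage uses at most $16n\ell^2+\ell(n+n\ell+M)$ episodes.
Summing over $h$ and $j\le j^\star$ gives a total of at most
\begin{equation}\label{eq:cost}
 CH(1+\beta/B)^2\,\bar\rho\,\ell^3/\zeta .
\end{equation}
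It remains to bound $1/\zeta$. The sequence $\alpha_h$ in \eqref{eq:alpha} is
decreasing, and \eqref{eq:tol} reads
\[
 \tau_1=200\zeta^{\alpha_1},\qquad
 \tau_{h+1}=100\big(5\kappa\tau_h+(5\kappa\zeta\tau_h)^{1/4}\big).
\]
Induction gives $\tau_h\le200(1000\kappa)^{h-1}\zeta^{\alpha_h}$. As
$\tau_H=\varepsilon/(7B)$ and $p_H\le3$,
\[
 1/\zeta\le(1000\kappa)^{3(H-1)}(1400B/\varepsilon)^{p_H}.
\]
Substituting into \eqref{eq:cost} proves the first bound.

Finally, as $\zeta\to0$, the ratio $\tau_h/\zeta^{\alpha_h}$ tends to $a_h$, where
$a_1=200$ and $a_{h+1}=100(5\kappa a_h)^{1/4}$. By induction,
$a_h\le800\kappa^{1/3}$. Thus $1/\zeta\le C\kappa(B/\varepsilon)^{p_H}$ once
$\varepsilon/B$ is small enough in terms of $H$ and $\kappa$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The construction has $m$ \emph{levels}, each occupying one step. Take $m=H$ in case
(a), $m=\lfloor H/2\rfloor+1$ in case (b), and $m=2$ in case (c). In every case
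$p=p_m$. With $\alpha_h$ as in \eqref{eq:alpha}, set
\[
 \zeta=(8\varepsilon)^{p},\qquad s_h=\zeta^{\alpha_h},\qquad
 d_1=\lceil\rho/\zeta\rceil,\qquad
 d_h=\lceil\rho s_h^2/\zeta\rceil\quad(2\le h\le m).
\]
Then $s_1^2=\zeta$, $s_h^4=\zeta s_{h-1}$, $s_m=8\varepsilon$ and
$\zeta\le s_h^2\le1$. Let $J=\lceil(\rho/\zeta)^{1/3}\rceil$. Define
$\Gamma_1=\Gamma_m=\{0\}\subset\R^3$, and
$\Gamma_h=\{0,\frac1J,\dots,\frac{J-1}J\}^3$ for $1<h<m$. For $u,v\in[0,1]^3$ let
\[
 g(u)=(1,u,\|u\|^2),\qquad\tilde g(v)=(\|v\|^2,-2v,1),\qquad
 \text{so that}\quad\ip{g(u)}{\tilde g(v)}=\|u-v\|^2 .
\]
An instance is indexed by a sign $\sigma\in\{\pm1\}$ and by pairs
$(i_h,u_h)\in[d_h]\times\Gamma_h$, $h\in[m]$.

\paragraph{States, actions and rewards.}
States are bit vectors, and the initial state is the single bit $1$. Features at
level $h$ have the form $(1,g,z)\in\R\times\R^5\times\R^{d_h}$, padded with zeros to a
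common dimension. For $i\in[d_h]$ and $u\in\Gamma_h$, the actions and their features
are
\[
 \text{idle}:(1,0,0),\qquad
 \text{weak}(i,u):(1,g(u),s_h\be_i),\qquad
 \text{strong}(i):(1,0,\be_i).
\]
At the all-zero state, a strong action has the idle feature instead. At a level
$h<m$, the feature $(1,g,z)$ leads to a state $y\in\{0,1\}^{\Gamma_h}$ whose bits are
independent, with
\begin{equation}\label{eq:bits}
 \Pr(y_v=1)=\tfrac1{12}\ip g{\tilde g(v)}+\tfrac14z_{i_h}\mathbf 1\{v=u_h\}
 \in[0,\tfrac12].
\end{equation}
At level $m$, the reward is $\pm1$ with mean $\sigma z_{i_m}/4$. All other rewards
are zero.

\paragraph{Targets.}
One target always idles. Another, $\pi_0$, plays a uniformly random strong action at
level $1$ and then idles. For $h\in[m]$ and $(i,u)\in[d_h]\times\Gamma_h$, the target
$\pi_{h,i,u}$ plays weak$(i,u)$ at level $h$. If $h<m$ and $y_u=1$, it plays a
uniformly random strong action at level $h+1$. It idles in all other situations.

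\paragraph{Gates.}
In case (b) only, insert one extra step after each level $1<h<m$. At this step the
state is $y$. The actions are idle and try$(v)$ for $v\in\Gamma_h$, the latter with
feature $(1,0,\be_v)$. The feature $(1,0,z)$ leads to a single bit, equal to $1$ with
probability $z_{u_h}/4$. This bit is the state at level $h+1$. The target
$\pi_{h,i,u}$ now plays try$(u)$ if $y_u=1$, and then plays a uniformly random strong
action if the resulting bit is $1$. The construction then occupies $2m-2\le H$ steps.

In all cases, any remaining steps have a single state and only the idle action.
Since $d_h\le2\rho/\zeta$ and $J^3\le8\rho/\zeta$, the bounds on $K$ and $d$ hold.

\paragraph{The assumptions hold.}
We may take $L=4$, $S=1/4$ and $\beta=2$. Fix a target, a step and $|f|\le1$. Given the
next state, the mean of $f$ at the target's next feature depends on at most one bit
$y_v$. Call it $F(y_v)$. Its expectation is $F(0)+(F(1)-F(0))\Pr(y_v=1)$, which is
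linear in the current feature. Since $\|\tilde g(v)\|^2\le22$, the coefficient vector
has squared norm at most $1+4(22/144+1/16)<(3/2)^2$. So Assumption~\ref{as:lin} holds
with $\kappa=6$. When $m=2$, the next state is itself a single bit. The same
computation then applies to every function of the state, and the instance is a linear
MDP.

\paragraph{The design complexity is small.}
Under $\pi_{h,i,u}$, the bit $y_u$ equals $1$ with probability $s_h/4$ if
$(i,u)=(i_h,u_h)$, and never otherwise. Hence exactly one target ever plays a strong
action at level $h$. Call it the helper, and let $q_h$ be the probability that it does
so. Then $q_1=1$, and $q_h\ge s_{h-1}/16$ for $h\ge2$. Also $s_1^2d_1\le2\rho$ and
$s_h^2d_h\le2\rho s_h^4/\zeta=2\rho s_{h-1}$. So at every level,
\[
 s_h^2d_h/q_h\le32\rho .
\]
Fix a level $h$. The features of weak$(1,u)$, $u\in\Gamma_h$, span a space of
dimension at most $5$. Let $\mu$ put mass $1/3$ on the idle target, $1/3$ on the
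helper, and $1/3$ on a Kiefer--Wolfowitz design over the targets $\pi_{h,1,u}$. Take
any $\xi=(a,b,c)\in\R\times\R^5\times\R^{d_h}$, and let $E$ be the second moment of
$\ip\xi\phi$ at this level under $\mu$. Then for all $u$ and $i$,
\[
 \ip\xi{(1,g(u),s_h\be_1)}^2\le15E,\qquad(a+c_i)^2\le3d_hE/q_h .
\]
Consequently,
\[
 |\ip\xi{(1,g(u),s_h\be_i)}|\le\sqrt{15E}+s_h|c_i-c_1|
 \le\sqrt{15E}+\sqrt{384\rho E}\le\sqrt{600\rho E}.
\]
The only other mean features at this level are those of the idle target and the
helper. For these, Jensen's inequality gives the bound $\sqrt{3E}$. A gate or padding
step has at most two distinct mean features, and so has complexity at most $2$. Thus
$\rho^\star\le600\rho$.

\paragraph{A reference model.}
Define $M_0$ by deleting the second term of \eqref{eq:bits}, making every gate output
$0$, and making the final reward a fair sign. This model does not depend on the hidden
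parameters. In $M_0$, the learner never executes an action with a strong feature at a
level $h\ge2$. In case (a), this is because $y_u=0$ after weak$(i,u)$. In cases (b)
and (c), the state at each such level is the bit $0$, whatever the learner does.

Fix $\sigma$ and draw the pairs $(i_h,u_h)$ uniformly. We claim that for each
state--action pair the learner can execute in $M_0$, the one-step divergence
$\mathrm{KL}(M_0\,\|\,\text{instance})$ averages to at most $40\zeta/\rho$. The two
laws differ in at most one independent bit, and we use
\[
 \mathrm{kl}(c,c+t)\le\frac{t^2}{(c+t)(1-c-t)} .
\]
Idle features contribute nothing. There are four other cases.
\begin{itemize}
\item At level $1$, the divergence is at most $1/2$, and it vanishes unless $i=i_1$.
Its average is at most $1/(2d_1)\le\zeta/\rho$.
\item At a gate, the same argument gives $1/(2J^3)\le\zeta/\rho$.
\item For a weak action at level $m$, take $c=1/2$ and $t=\sigma s_m/8$. The average
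is at most $s_m^2/d_m\le\zeta/\rho$.
\item For weak$(i,u)$ at a level $1<h<m$, take $c=\|u-u_h\|^2/12$ and $t=s_h/4$. At
most $26j^2$ grid points lie at $\ell_\infty$-distance $j/J$ from $u$, so
$\sum_{v\ne u}\|u-v\|^{-2}\le26J^3$. Using $J^{-3}\le\zeta\le s_h$, the average is at
most
\[
 \frac1{d_hJ^3}\Big(\frac{s_h}2+\sum_{v\ne u}\frac{3s_h^2}{2\|u-v\|^2}\Big)
 \le\frac{40s_h^2}{d_h}\le\frac{40\zeta}\rho .
\]
\end{itemize}

\paragraph{Conclusion.}
Suppose $N<\rho/(2000H\zeta)$, and truncate the learner after $N$ episodes. Queries
carry no information, because the features and targets are common to all instances. By
the chain rule, for each $\sigma$ the divergence between the transcript laws averages
to at most $40HN\zeta/\rho\le1/50$. By Pinsker's and Jensen's inequalities, the average
total variation distance from $M_0$ is at most $1/10$.

The target $\pi_{m,i_m,0}$ has value $\sigma s_m/4=2\sigma\varepsilon$. For fixed hidden
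pairs, the success events for $\sigma=1$ and $\sigma=-1$ are therefore disjoint. Their
probabilities under $M_0$ sum to at most $1$. On their own instances, they thus sum on
average to at most $6/5$. The hypothesis requires a sum of at least $3/2$, a
contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:bandit}}\label{app:bandit}

In this proof only, set
\[
 \ell=\log(6K/\delta),\qquad\Delta=\frac\varepsilon{6B},\qquad
 \lambda=\ell(1+\beta/B)^2,\qquad\vartheta=4\Delta^2/\lambda .
\]

\emph{Procedure.} Query all policies on $\lceil16\ell/\Delta^2\rceil$ contexts, and let
$z_k$ be the empirical feature means. Then maintain
$\Lambda=\lambda I+\sum_t\varphi_t\varphi_t^\top$, where $\varphi_t$ is the $t$th
executed feature. Put $u_k=z_k^\top\Lambda^{-1}z_k$, call $k$ \emph{active} if
$u_k>\vartheta$, and define
\[
 \Psi=\sum_{k\text{ active}}\exp(-\ell\vartheta/u_k).
\]
While some policy is active, draw a context and run the target that minimizes the
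expected next value of $\Psi$ given that context. Stop in any case after
$\lceil32d/\vartheta\rceil$ rounds. Return
$\hat V_k=z_k^\top\Lambda^{-1}\sum_t\varphi_tR_t$.

By Lemma~\ref{lem:conc} with $n=\Delta^{-2}$, $s=\Delta$ and $c=1$, we have
$\max_k\|z_k-\bar\phi_k\|\le\Delta$ except with probability $\delta/3$. Condition on
such vectors $z_k$. If $\rho^\circ=0$, then every $\bar\phi_k$ is zero and no policy is
active at the start. For the stopping time we may thus assume $\rho^\circ>0$.

\emph{Stopping time.} The numbers $u_k$ never increase. For an active $k$, let
$v=\Lambda^{-1}z_k$, so that $\|v\|^2\le u_k/\lambda$. By the Sherman--Morrison formula
and $\lambda\ge1$, adding a feature $\varphi$ decreases $u_k$ by at least
$\ip v\varphi^2/2$. It therefore increases $\ell\vartheta/u_k$ by at least
\[
 y_k:=\frac{\ell\vartheta\ip v\varphi^2}{2u_k^2}\in[0,\tfrac12].
\]
Moreover, $\ip v{\bar\phi_k}\ge u_k-\Delta\sqrt{u_k/\lambda}\ge u_k/2$. Under a rule
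$\mu(\cdot)$ that is feasible for $\rho>\rho^\circ$, it follows that
$\E\ip v\varphi^2\ge u_k^2/(4\rho)$, and hence $\E y_k\ge\ell\vartheta/(8\rho)$. The
greedy choice does at least as well as this rule. Using $e^{-y}\le1-y/2$ on $[0,1]$ and
letting $\rho\downarrow\rho^\circ$, we obtain
\[
 \E[\Psi_{\mathrm{next}}\mid\text{past}]
 \le\exp\big(-\ell\vartheta/(16\rho^\circ)\big)\,\Psi .
\]
(The same inequality holds if one queries each target once and executes the best
proposed action. This variant needs only $K$ queries per context.)

Initially $\Psi\le K$, and $\Psi\ge e^{-\ell}$ while any policy is active. After
$\lceil32\rho^\circ/\vartheta\rceil$ rounds, some policy is therefore active with
probability at most $Ke^{\ell}e^{-2\ell}=\delta/6$. This number of rounds is the stated
number of rewards.

\emph{Accuracy.} Neither the actions nor the stopping time depend on the rewards.
Condition on all contexts and actions, and suppose no policy is active at the end. As
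in~\cite{prisma}, decompose
\[
 \hat V_k-V_k=\ip{z_k-\bar\phi_k}\theta-\lambda z_k^\top\Lambda^{-1}\theta
 +\sum_t(z_k^\top\Lambda^{-1}\varphi_t)\,\eta_t .
\]
The first two terms are at most $B\Delta$ and $B\sqrt{\lambda\vartheta}=2B\Delta$ in
absolute value. The squared coefficients in the third sum to at most
$u_k\le\vartheta$. By Hoeffding's inequality, except with probability $\delta/3$, the
third term is at most $\beta\sqrt{2\ell\vartheta}\le3B\Delta$ in absolute value for
every $k$. The total is at most $6B\Delta=\varepsilon$, and the three failure
probabilities sum to less than $\delta$. \qed

\paragraph{An example separating $\rho^\circ$ from $\rho^\star$.}
Let $K=d\ge2$, and let the context $(i,\sigma)$ be uniform on $[d]\times\{\pm1\}$. Policy
$k$ has feature $\sigma\be_k$ if $i=k$, and $\be_k/\sqrt d$ otherwise. Its mean is
$(1-1/d)\be_k/\sqrt d$, and its second moment is at most $(2/d)\be_k\be_k^\top$. Any
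fixed mixture gives some policy mass at most $1/d$, so
$\rho^\star\ge(1-1/d)^2d/2\ge d/8$. The rule that runs $\pi_i$ on context $(i,\sigma)$
has second moment $I/d$, so $\rho^\circ\le1$.

\end{document}
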